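# Optimal Regret with Memory against Affine Transformations of the Player's Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

When each loss depends on the last $m$ decisions, Anava, Hazan and Mannor showed that $O(\sqrt T)$ regret is attainable against the best fixed decision. We obtain the same rate, under the same assumptions, against a stronger benchmark: the player's own history rewritten by an affine map. For any $N$ nonexpansive affine maps, a deterministic polynomial-time algorithm competes with these maps and with every fixed decision. Its regret is $O(\sqrt{\log N})$ times the best known bound for fixed decisions alone, with no further factor in $T$ or in the dimension. Against $N$ arbitrary affine maps we determine the minimax rate in $T$, $m$ and $N$. Euclidean geometry is essential, since over general norms the minimax rate is larger by a factor of order $\sqrt{\log T}$. On the $d$-dimensional ball we also compete with all affine maps, at regret $O(\sqrt{dT}\log T)$.

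## 1 Introduction

A decision often keeps affecting a player's losses for some time after it is made. A trader, for example, pays for the market impact of her recent orders. In hindsight she may ask whether a fixed portfolio would have done better. She may also ask whether she should have applied a fixed hedging rule to every portfolio she held. The second question is harder, because the answer depends on her whole trajectory.

Anava, Hazan and Mannor [AHM13] answered the first question with an $O(\sqrt T)$ bound. Let the decision set have diameter $D$. Let the losses be $L$-Lipschitz, and convex and $G$-Lipschitz on constant histories. The best known form of their theorem [KDK23, ZYWZ23] is

$$O\big(D\sqrt{G\Lambda T}\big),\qquad \Lambda=Lm^{3/2}.$$

When only $L$ is given, $G=\sqrt mL$ and the bound is $O(LDm\sqrt T)$, which is optimal [KDK23]. This supersedes the $\sqrt m$ dependence stated in [AHM13]. Since the rate cannot be improved, we strengthen the benchmark.

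Our main result, Theorem 2.1, is regret $O(D\sqrt{G\Lambda T\log N})$ against all fixed decisions and any $N$ nonexpansive affine transformations of the player's decisions. Theorem 2.2 gives the same bound against $N$ arbitrary affine maps, and Theorem 4.1 shows that the latter bound is optimal. The best published bound we know for such comparators on general convex sets is $O(T^{2/3})$.

The obstacle is stability. Without memory, one plays a fixed point of a weighted average of the maps. This point can jump when the weights barely change, and memory penalizes jumps. We take one step of fixed-point iteration per round, and correct the weights so that their fluctuations do not resonate with the iteration.

We then treat infinite families and arbitrary norms with a second algorithm. On the Euclidean ball it competes with all affine maps at a cost of $\sqrt d$ in the dimension, where a covering argument gives $d$. For finite families it loses a factor $\sqrt{\log T}$, and we prove that this loss is unavoidable for general norms.

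### 1.1 Related work

Losses with memory were introduced in [MOSW02] and brought to online convex optimization in [AHM13, AHM15]. Our benchmark is the policy $\Phi$-regret of Arora, Dekel and Tewari [ADT12], taken pathwise. Their mini-batching theorem gives the $T^{2/3}$ rate. Without memory, regret against affine maps is called linear swap regret. See [GGM08] for the fixed-point reduction and [AFFLS26, FP26] for current bounds, which give $O(\sqrt{dT})$ on the ball.

Two earlier stability results cover special cases. On the simplex, the algorithm of [BM07] is stable by the Markov chain tree theorem [CP20], with bounds polynomial in the number of vertices. Gradient descent moves slowly and competes with proximal maps [CDLWZ25], but it fails against rotations, as we show below.

We borrow one-step iteration from [HM00], averaging of iterates from [ZAFS24], and barrier regularization from [AHR08]. The use of nonnegative regret to control movement comes from [AFKLLS22]. Our main proof uses a Wold decomposition, and Lemma 4.4 adapts the matching lower bound of Ajtai, Komlós and Tusnády [AKT84].

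## 2 Online learning with memory

At iteration $t$ the player picks $x_t$ in a compact convex set $\mathcal K\subset\mathbb R^d$. The adversary sees it and reveals $f_t:\mathcal K^m\to\mathbb R$. For $\psi:\mathcal K\to\mathcal K$, define

$$R_T(\psi)=\sum_{t=m}^T f_t(x_{t-m+1},\dots,x_t)-\sum_{t=m}^T f_t\big(\psi(x_{t-m+1}),\dots,\psi(x_t)\big).$$

Constant maps give the regret of [AHM13]. We keep the assumptions of that paper. In this section the norm is Euclidean.

1. The diameter of $\mathcal K$ is at most $D$.
2. Each $f_t$ is $L$-Lipschitz for the norm $(\sum_i\|x_i\|^2)^{1/2}$.
3. Each $g_t(x)=f_t(x,\dots,x)$ is convex.

Let $G\le\sqrt mL$ bound the Lipschitz constants of the $g_t$. The letters $C,c>0$ denote absolute constants, which we do not optimize.

Gradient descent does not meet this benchmark, even for $m=1$. On the unit disc in $\mathbb C$, start at $0$ with step size $\gamma\le1$, and use gradients $\zeta^t$, where $|\zeta|=1$ and $|\zeta-1|=2\gamma$. Then $x_t=-\gamma(\zeta^t-\zeta)/(\zeta-1)$, and the total loss is at least $-1/(2\gamma)$. One rotation sends every $x_t$ to $(\zeta-\zeta^t)/2$, and has total loss at most $-T/2+1/(2\gamma)$.

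We first reduce to a game with movement costs. Normalize so that $0\in\mathcal K$ and $D=1$. Every sequence satisfies

$$|f_t(x_{t-m+1},\dots,x_t)-g_t(x_t)|\le L\sqrt m\sum_{i=1}^{m-1}\|x_{t-i+1}-x_{t-i}\|,$$

and the right sides sum to at most $\Lambda$ times its path length. Divide time into $S=\lceil T/B\rceil$ blocks of length $B=\lceil\Lambda/G\rceil$, called *steps*, and play one point $y_s$ throughout step $s$. Let $\ell_s$ be the sum of subgradients of $g_t$ at $y_s$ over the iterations $t\ge m$ of that step, divided by $BG$. We view it as a linear functional of norm at most $1$. Then $R_T(\psi)\le BG\operatorname{Cost}(\psi)$, where

$$\operatorname{Cost}(\psi)=\sum_s\ell_s(y_s-\psi(y_s))+\sum_{s<S}\big(\|y_{s+1}-y_s\|+\|\psi(y_{s+1})-\psi(y_s)\|\big).$$

For $T\ge B$, restoring the scale gives

$$\operatorname{Cost}(\psi)\le Q\sqrt S\quad\Longrightarrow\quad R_T(\psi)\le2QD\sqrt{G\Lambda T}.\tag{1}$$

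For $T<B$ the player never moves, and her regret is at most $GDT\le D\sqrt{G\Lambda T}$. The reduction holds in every norm. We always have $\operatorname{Cost}(\psi)\le3S$.

### 2.1 Parameter setting

Let $\Phi$ be a family of $N\ge2$ nonexpansive (that is, $1$-Lipschitz) affine self-maps of $\mathcal K$. Add the identity to it, and set

$$n=\lceil\sqrt{S/\log N}\rceil,\qquad\gamma=10^{-7}/n,\qquad\eta=\gamma/8,\qquad\rho=1/(60\sqrt n).$$

The algorithm runs in phases of at most $n$ steps, numbered from $1$ within each phase. A phase fixes a distribution $p$ on $\Phi$ and a number $\epsilon\in(0,1)$. It uses the following objects.

**1. Tilts and anchors.** A *tilt* is a function $\beta:\Phi\to\mathbb R$ with $\mathbb E_p\beta=0$, and $\|\beta\|$ is its $L^2(p)$ norm. Put $\phi[\beta]=\mathbb E_p[(1+\beta(\psi))\psi]$. This is a self-map of $\mathcal K$ if $|\beta|\le1$ pointwise. The algorithm chooses tilts $\beta_s$ and *anchors* $c_s\in\mathcal K$, both zero for $s\le0$, and iterates

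$$y_1=\sum_{k\ge0}\epsilon(1-\epsilon)^k\phi[0]^k(0),\qquad y_{s+1}=(1-\epsilon)\phi[\beta_s](y_s)+\epsilon c_s.\tag{2}$$

Write $u_s(\psi)=\ell_s(y_s-\psi(y_s))$, $v_s=u_s-\mathbb E_pu_s$ and $V_s=v_1+\dots+v_s$. Note that $|v_s|\le1$.

**2. Words.** Give the word $w=\psi_1\cdots\psi_k$, for $k\ge0$, probability $\epsilon(1-\epsilon)^k\prod_ip(\psi_i)$. It acts on $\mathcal K$ by composition. An unsubscripted $\mathbb E$ in this section averages over words. Define

$$Y^0(w)=w(0),\quad\delta_0=1,\qquad Y^r(w)=w(c_r)-w(c_{r-1}),\quad\delta_r=\|c_r-c_{r-1}\|\quad(r\ge1),$$

so that $\|Y^r(w)\|\le\delta_r$. Let $\chi^0_s=1$, let $\chi_s^r(w)=\mathbf 1\{k<s-r\}$ for $r\ge1$, and put

$$q_s^r(w)=\chi_s^r(w)\prod_{i=1}^k\big(1+\beta_{s-i}(\psi_i)\big).$$

Since the maps are affine, unrolling (2) gives

$$y_s=\sum_{r\ge0}\mathbb E[q_s^rY^r].\tag{3}$$

**3. An orthogonal decomposition.** For a square-integrable function $q$ of the word, set

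$$(\mathsf Rq)(\psi w)=q(w),\qquad(\beta\otimes q)(\psi w)=\beta(\psi)q(w),$$

with both zero on the empty word. Let $\mathcal N$ consist of the functions $\xi$ that vanish on the empty word and satisfy $\mathbb E_{\psi\sim p}\,\xi(\psi w)=0$ for all $w$. It contains every $\beta\otimes q$ and is orthogonal to the range of $\mathsf R$. As $\mathsf R$ multiplies inner products by $1-\epsilon$, the spaces $\mathsf R^k\mathcal N$ are mutually orthogonal.

Define $Y_k^r$, with coordinates in $\mathcal N$, by $\mathbb E[Y_k^r\xi]=\mathbb E[Y^r\,\mathsf R^k\xi]$ for all $\xi\in\mathcal N$. Bessel's inequality gives $\sum_k\mathbb E\|Y_k^r\|^2\le\delta_r^2$.

**4. Penalty vectors.** Let $\omega$ range over the complex unit circle, with its uniform probability measure. Let $\mu$ be the measure on pairs $(r,\omega)$ with density

$$\delta_r^{-1}\,\mathbb E\Big\|\sum_{k=0}^n\omega^kY_k^r\Big\|^2,$$

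taken to be zero if $\delta_r=0$. Component $r$ has mass at most $\delta_r$. We regard complex functions of $(r,\omega,w)$ as a real Hilbert space with $\|a\|_\mu^2=\int\mathbb E|a|^2\,d\mu$. Suppressing $r$, define

$$Z_s=\sum_{j=1}^s\omega^j(q_j-q_{j-1}),\qquad16\,a_s=\omega^sq_s-Z_s=\omega^sq_{s-1}-Z_{s-1}.\tag{4}$$

The last expression shows that $a_{s+1}$ is known before $\beta_s$ is chosen. It vanishes on the components $r\ge s$, so future anchors do not affect its inner products.

**5. The tilt rule.** Separately for each $\psi$, let

$$\beta_s=\gamma V_{s-1}+\langle M_s,a_{s+1}\rangle_\mu,\qquad M_s=\sum_{j=1}^s(\beta_j-\beta_{j-1})a_j.\tag{5}$$

This is a scalar linear equation for $\beta_s(\psi)$, with leading coefficient $1-\langle a_s,a_{s+1}\rangle_\mu$. We will show that $\|a_j\|_\mu\le1/2$, so it has a unique solution. The coefficients of the recursion do not depend on $\psi$, so $\mathbb E_p\beta_s=0$. Finally, define the *energy*

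$$W_s=\gamma V_{s-1}\beta_s-\tfrac12\beta_s^2+\tfrac12\|M_s\|_\mu^2.$$

### 2.2 Algorithm and analysis

> **Algorithm 1: Tilted Iteration**
>
> 1. Initialize scores $U(\psi)=0$, a point $z=0$ and odds $o=1$. These carry over between phases.
> 2. To begin a phase, set $p\propto e^{\eta U}$, $\epsilon/(1-\epsilon)=\sqrt2\,o_1$ and $\beta_1=0$. Compute $y_1$ from (2).
> 3. For $s=1,2,\dots$:
>    - Play $y_s$ and observe $\ell_s$.
>    - Set $\alpha_s=o_s/(\sqrt2\,o_1)$ and $c_s=\alpha_sz_s+(1-\alpha_s)y_s$.
>    - Compute $y_{s+1}$ from (2) and $\beta_{s+1}$ from (5).
>    - Set $z_{s+1}=\Pi_{\mathcal K}(z_s-\gamma\ell_s)$ and $o_{s+1}=o_s\exp\big(\gamma\ell_s(\phi[\beta_s](y_s)-z_s)\big)$.
>    - Leave the loop if $s=n$ or $\mathbb E_pW_{s+1}>\rho^2/4$.
> 4. Add the phase's $\sum_su_s$ to $U$ and begin a new phase.

Here $\Pi_{\mathcal K}$ is Euclidean projection. The odds change by a factor of at most $e^\gamma$ per step, so $\alpha_s\in[1/2,1]$ and $|\alpha_s-\alpha_{s-1}|\le\gamma$. The algorithm has the following guarantee.

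**Theorem 2.1.** *Under Assumptions 1–3, Algorithm 1 satisfies*

$$R_T(\psi)\le C\,D\sqrt{G\Lambda\,T\log N}$$

*on every loss sequence, simultaneously for every $\psi\in\Phi$ and every constant map $\psi$ into $\mathcal K$. It uses one subgradient per iteration, and one projection and $\operatorname{poly}(d,N,T)$ real operations per step.*

**Proof.** Consider a phase of length $\tau$. Lemma 2.4 below gives $\sum_{s\le\tau}\|y_{s+1}-y_s\|\le9$. Including the jump to the next phase, the player moves at most $10$ per phase.

Call a phase *early* if $\mathbb E_pW_{\tau+1}>\rho^2/4$. If there are $P$ phases, of which $P'$ are early, then $P\le P'+S/n+1$.

By (2) and the choice of anchors,

$$y_s-y_{s+1}=(1-\epsilon)\big[(y_s-\phi[\beta_s](y_s))+o_s(y_s-z_s)\big],$$

and $(1-\epsilon)(1+o_s)=1-\epsilon+\epsilon\alpha_s\ge1/2$. The odds are those of Hedge on two experts with gains $u_s(\phi[\beta_s])$ and $\ell_s(y_s-z_s)$. Its weighted gain is therefore at most $2\|y_{s+1}-y_s\|$ per step, and at most $18$ per phase. The two gains differ by at most $1$, so its regret is at most $(\log2)/\gamma+\gamma S/8$ [CBL06]. Summing over all steps,

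$$\max\Big\{\sum u_s(\phi[\beta_s]),\ \sum\ell_s(y_s-z_s)\Big\}\le18P+1/\gamma+\gamma S.\tag{6}$$

Next, $u_s(\phi[\beta_s])=\mathbb E_pu_s+\mathbb E_p[v_s\beta_s]$. Lemma 2.3 gives $\sum_{s\le\tau}\mathbb E_p[v_s\beta_s]\ge\mathbb E_pW_{\tau+1}/\gamma-\gamma\tau$. Bound one half of $W_{\tau+1}$ below using the same lemma, and the other half using the stopping test. Since $\rho^2/(8\gamma)\ge300$,

$$\sum_{s\le\tau}\mathbb E_pu_s+\frac\gamma4\|V_\tau\|^2\le\sum_{s\le\tau}u_s(\phi[\beta_s])+\gamma\tau-300\cdot\mathbf 1\{\text{early}\}.\tag{7}$$

Let $\Psi=\eta^{-1}\log\sum_\psi e^{\eta U(\psi)}$. Since $|\eta V_\tau|\le1$, the phase increases $\Psi$ by

$$\sum_{s\le\tau}\mathbb E_pu_s+\eta^{-1}\log\mathbb E_pe^{\eta V_\tau}\le\sum_{s\le\tau}u_s(\phi[0])+\eta\|V_\tau\|^2.\tag{8}$$

The identity has score zero, so (6)–(8) give

$$0\le\max_\psi U(\psi)\le\frac{\log(N+1)}\eta+\frac1\gamma+2\gamma S+18P-300P'.$$

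Hence both $P$ and $\max_\psi U(\psi)$ are $O(n\log N+S/n)$. So is $\operatorname{Cost}(\psi)\le U(\psi)+20P$ for $\psi\in\Phi$.

For a constant map with value $x$, the gradient descent bound $\sum\ell_s(z_s-x)\le1/(2\gamma)+\gamma S/2$ [Zin03], together with (6), gives a cost of the same order. This order is $O(\sqrt{S\log N})$ when $S\ge\log N$. Otherwise the bound $3S$ suffices. Now apply (1). The running time is verified at the end of this section. ∎

Nonexpansiveness is needed only for the simultaneous guarantee against all fixed decisions.

**Theorem 2.2.** *For any family $\Phi$ of $N\ge2$ affine self-maps of $\mathcal K$, a deterministic algorithm with the same running time has $R_T(\psi)\le CD\sqrt{G\Lambda T\log N}$ for all $\psi\in\Phi$.*

**Proof.** Let $A_\psi$ be the linear part of $\psi$. Make three changes to Algorithm 1.

- Use $\epsilon=1/(2n)$ and $c_s=0$.
- In the definition of $\mu$, use the Hilbert norm $\|x\|_p^2=\frac12\|x\|^2+\frac12\mathbb E_p\|A_\psi x\|^2$.
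- After each phase, also add to $U(\psi)$ the amount $e(\psi)=2+\sum_{s<\tau}\big(\|y_{s+1}-y_s\|+\|A_\psi(y_{s+1}-y_s)\|\big)$.

At the end, $\operatorname{Cost}(\psi)\le U(\psi)$.

Lemma 2.4 uses nonexpansiveness only through $\|Y^r\|\le\delta_r$. Now $Y^r=0$ for $r\ge1$, and $\mathcal K$ has diameter at most $1$ in $\|\cdot\|_p$. The lemma therefore gives $\sum_{s\le\tau}\|y_{s+1}-y_s\|_p\le9$. Consequently $\|e\|_{L^2(p)}\le20$, and (2) gives $\sum_{s\le\tau}u_s(\phi[\beta_s])\le9\sqrt2+n\epsilon\le14$.

As $|\eta(V_\tau+e)|\le3\eta n\le1$, a phase increases $\Psi$ by at most

$$\sum_{s\le\tau}\mathbb E_pu_s+\mathbb E_pe+2\eta\|V_\tau\|^2+2\eta\mathbb E_pe^2.$$

By (7) this is at most $36-300\cdot\mathbf 1\{\text{early}\}$. Thus $U(\psi)\le\eta^{-1}\log(N+1)+36(S/n+1)$, and we conclude as before. ∎

It remains to prove the two lemmas.

**Lemma 2.3.** *Let $0\le s\le n$, and suppose $\|a_j\|_\mu\le1/2$ for $j\le s+2$. Then, for each $\psi$, we have $|\beta_{s+1}|\le1$ and*

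$$\max\Big\{\tfrac14\big(\beta_{s+1}^2+\|M_{s+1}\|_\mu^2\big),\ \tfrac12\gamma^2V_s^2\Big\}\le W_{s+1}\le\gamma\sum_{j\le s}v_j\beta_j+\gamma^2s.$$

**Proof.** Write $\beta,M,a$ for $\beta_{s+1},M_{s+1},a_{s+2}$. By (5),

$$2W_{s+1}=\beta^2-2\beta\langle M,a\rangle_\mu+\|M\|_\mu^2=\gamma^2V_s^2-\langle M,a\rangle_\mu^2+\|M\|_\mu^2,$$

which gives both lower bounds. For $1\le j\le s$, consider the quadratic

$$Q_j(b)=\gamma V_{j-1}b-\tfrac12b^2+\tfrac12\|M_j+(b-\beta_j)a_{j+1}\|_\mu^2.$$

It has $Q_j''\le-3/4$ and $Q_j(\beta_j)=W_j$, and (5) says that $Q_j'(\beta_j)=0$. Therefore

$$W_{j+1}=Q_j(\beta_{j+1})+\gamma v_j\beta_{j+1}\le W_j+\gamma v_j\beta_j+\max_b\big(\gamma|b|-\tfrac38b^2\big).$$

The maximum is below $\gamma^2$ and $W_1=0$, which proves the upper bound. Finally, $b=\max_{j\le s+1}|\beta_j|$ satisfies $b^2/4\le\gamma nb+\gamma^2n$, so $b\le5\gamma n\le1$. ∎

**Lemma 2.4.** *In a phase of length $\tau$, all the points $y_s$ lie in $\mathcal K$, we have $\|a_j\|_\mu\le1/2$ for $j\le\tau+2$, and $\sum_{s\le\tau}\|y_{s+1}-y_s\|\le9$.*

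**Proof.** Put

$$\xi_s=\beta_s\otimes q_s,\qquad\Xi_s=\sum_{j=1}^s\omega^j(\xi_j-\xi_{j-1}),\qquad\Gamma_s=\sum_{r=0}^s\delta_r.$$

We prove three estimates and then combine them by induction.

The definition of $q_s$ gives $q_{s+1}-\chi_{s+1}=\mathsf R(q_s-\chi_s)+\xi_s$. Hence

$$q_s=\chi_s+\sum_{k\ge0}\mathsf R^k\xi_{s-1-k},\tag{9}$$

and so

$$Z_{s+1}=\sum_{j=1}^{s+1}\omega^j(\chi_j-\chi_{j-1})+\sum_{k\ge0}\omega^{k+1}\mathsf R^k\Xi_{s-k}.$$

The indicators in the first sum have disjoint supports and vanish for $r>s$. The terms of the second sum are orthogonal. Thus

$$\|Z_{s+1}\|_\mu\le\sqrt{\Gamma_s}+\Big(\sum_{j\le s}\|\Xi_j\|_\mu^2\Big)^{1/2}.\tag{10}$$

Next, $\xi_j-\xi_{j-1}=(\beta_j-\beta_{j-1})\otimes q_j+\beta_{j-1}\otimes(q_j-q_{j-1})$. Summation by parts and (4) give

$$\Xi_s=\beta_s\otimes Z_s+16\sum_{j\le s}(\beta_j-\beta_{j-1})\otimes a_j.$$

It follows that

$$\|\Xi_s\|_\mu\le\|\beta_s\|\,\|Z_s\|_\mu+16\big(\mathbb E_p\|M_s\|_\mu^2\big)^{1/2}.\tag{11}$$

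For the movement, (3) and (9) give

$$y_{j+1}-y_j=\sum_{r\ge1}\mathbb E[(\chi_{j+1}^r-\chi_j^r)Y^r]+\sum_{r\ge0}h_j^r,\qquad h_j^r=\sum_{k=0}^n\mathbb E\big[Y_k^r(\xi_{j-k}^r-\xi_{j-k-1}^r)\big].$$

Over $j\le s$, the norms of the first sum total at most $\Gamma_s-1$. The sequence $h^r$ is a convolution, and its first $s$ terms involve only the first $s$ increments of $\xi^r$. Parseval's identity and Cauchy–Schwarz therefore give

$$\sum_{j\le s}\|h_j^r\|^2\le\int\mathbb E\Big\|\sum_{k=0}^n\omega^kY_k^r\Big\|^2\,\mathbb E|\Xi_s^r|^2\,d\omega.$$

The right side is $\delta_r$ times the contribution of component $r$ to $\|\Xi_s\|_\mu^2$. Applying Cauchy–Schwarz over $j$ and then over $r$,

$$\sum_{j\le s}\|y_{j+1}-y_j\|\le\Gamma_s-1+\sqrt{n\Gamma_s}\,\|\Xi_s\|_\mu.\tag{12}$$

We now show by induction on $s=0,\dots,\tau$ that

$$y_{s+1}\in\mathcal K,\qquad\|\beta_s\|\le\rho,\qquad\|\Xi_s\|_\mu\le\frac1{3\sqrt n},\qquad\sum_{j\le s}\|y_{j+1}-y_j\|\le\Gamma_s\le9.\tag{13}$$

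If (13) holds up to $s$, then for $j\le s+1$ we have $\|Z_j\|_\mu\le10/3$ by (10), and $\|q_j\|_\mu^2\le9(1+\rho^2)^n\le18$. By (4), this implies $\|a_j\|_\mu\le1/2$ for $j\le s+2$.

The case $s=0$ is immediate. Assume (13) up to $s-1$. Lemma 2.3 gives $|\beta_s|\le1$, so $y_{s+1}\in\mathcal K$. The phase has not ended before step $s$, so the same lemma gives $\|\beta_s\|^2+\mathbb E_p\|M_s\|_\mu^2\le\rho^2$. By (11), $\|\Xi_s\|_\mu\le20\rho=1/(3\sqrt n)$.

For $r\ge2$, the anchor rule gives $\delta_r\le2\gamma+\frac12\|y_r-y_{r-1}\|$. Hence $\Gamma_s\le2+2\gamma n+9/2\le9$. Now (12) gives the remaining inequality in (13). ∎

**Running time.** The words are never enumerated. The point $y_1$ solves the linear system $y=(1-\epsilon)\phi[0](y)$. The tilt rule and the stopping test need only the numbers $\langle a_j,a_s\rangle_\mu$, and each $a_s$ is a combination of the $q_j$ with coefficients polynomial in $\omega$. We have

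$$\mathbb E[q_j^rq_s^r]=\sum_k\epsilon(1-\epsilon)^k\prod_{i=1}^k\big(1+\mathbb E_p[\beta_{j-i}\beta_{s-i}]\big).$$

For $r\ge1$ the sum runs over $k<\min(j,s)-r$, and for $r=0$ it has a geometric tail. If $A$ is the linear part of $\phi[0]$, then

$$Y_k^r=(1-\epsilon)^kA^kY_0^r,\qquad Y_0^r(\psi w)=Y^r(\psi w)-\mathbb E_{\psi'\sim p}Y^r(\psi'w).$$

The density of $\mu$ is thus a trigonometric polynomial determined by the first two moments of $Y^r$. These moments solve linear systems of size $O(d^2)$, obtained by conditioning on the first letter.

## 3 Application to infinite families and general norms

A net of all affine self-maps has logarithmic size $O(d^2\log(eT))$, so Theorem 2.2 handles them at a cost linear in $d$. In this section we replace covering numbers by a barrier parameter, which can be much smaller. The norm in Assumptions 1–3 is now arbitrary.

### 3.1 Problem definition

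We allow two kinds of families of affine self-maps.

1. A finite family of size $N\ge2$. Set $H=\log N$, and define $p$, $\phi[\beta]$, $v_s$ and $\Psi$ as before.
2. A family $\{\psi_\theta:\theta\in\Theta\}$, where $\psi_\theta$ is affine in $\theta$ and $\Theta$ is a convex body with a $\nu$-self-concordant barrier $\mathcal B$. Set $H=\nu\log(eS)$.

In the second case, let $\theta$ attain $\Psi=\max_\theta\{U(\psi_\theta)-\mathcal B(\theta)/\eta\}$ at the start of a phase. Put $\phi[\beta]=\psi_{\theta+\beta}$, and equip the vectors $\beta$ with the inner product $\nabla^2\mathcal B(\theta)$. Define $v_s$ by $u_s(\phi[\beta])=u_s(\phi[0])+\langle v_s,\beta\rangle$.

We use three standard facts [NN94, Nes04].

- If $\|\beta\|\le1$, then $\theta+\beta\in\Theta$.
- $\mathcal B(\theta+\beta)$ exceeds its linearization at $\theta$ by at least $\|\beta\|-\log(1+\|\beta\|)$.
- Moving from the minimizer of $\mathcal B$ a fraction $1-1/S$ of the way to any point of $\Theta$ increases $\mathcal B$ by at most $\nu\log S$.

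The first gives $\|v_s\|\le1$. The second shows that a phase increases $\Psi$ by at most the right side of (8), provided $\eta\|V_\tau\|\le1/2$. The third shows that $\max_\psi U(\psi)$ is at most $H/\eta+1$ plus the total increase of $\Psi$. These three conclusions also hold for finite families.

### 3.2 Algorithm and analysis

For an integer $J\ge1$, reset the parameters to $n_j=2^{j+2}$, $n=\sum_{j=1}^Jn_j$, $\gamma=1/(2n)$ and $\eta=\gamma/(2J+2)$. Define

$$F(\beta_1,\dots,\beta_n)=\frac1n\sum_{k=0}^{n-1}\phi[\beta_1]\circ\dots\circ\phi[\beta_k](0).$$

> **Algorithm 2: Diffused Iteration**
>
> 1. Initialize $U=0$. Begin each phase with knots $b^0=\dots=b^J=0$.
> 2. For each of the $n$ steps of the phase:
>    - Form $\beta_0=b^0,\beta_1,\dots,\beta_n=b^J$ by linear interpolation, using $n_j$ increments from $b^{j-1}$ to $b^j$.
>    - Play $y_s=F(\beta_1,\dots,\beta_n)$ and compute $v_s$.
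>    - Set $I^0=\gamma v_s$, $I^{J+1}=0$, and $I^j=(b^{j-1}-b^j)/n_j$ for $1\le j\le J$.
>    - Replace each $b^j$ by $b^j+I^j-I^{j+1}$.
> 3. Add the phase's $\sum_su_s$ to $U$ and begin a new phase.

**Theorem 3.1.** *In any norm, for a suitable $J$, Algorithm 2 satisfies*

$$R_T(\psi)\le CD\sqrt{G\Lambda T\,H\log(e+S/H)}\qquad\text{for all }\psi\in\Phi.$$

**Proof.** Each new knot is a convex combination of old knots, plus $\gamma v_s$ when $j=0$. All knots therefore have norm at most $1/2$. For finite families this also holds in the supremum norm. For arguments in this range, we claim that

$$\|F(\beta)-F(\beta')\|\le\Big(2\sum_k\|\beta_k-\beta_k'\|^2\Big)^{1/2},\tag{14}$$

and that the same holds for $\psi\circ F$, for every affine self-map $\psi$.

To prove this, write $\phi[\beta_k]$ and $\phi[\beta_k']$ as the means of two laws $\pi,\pi'$ on self-maps with $\sum(\sqrt\pi-\sqrt{\pi'})^2\le2\|\beta_k-\beta_k'\|^2$. For a finite family, use $p(1+\beta_k)$ and $p(1+\beta_k')$. For a barrier, use the two points at distance $1/2$ from $(\beta_k+\beta_k')/2$ on the line through $\beta_k$ and $\beta_k'$. Their weights are $(1\pm\|\beta_k-\beta_k'\|)/2$.

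Now draw the maps independently. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. All compositions take values in $\mathcal K$, which has diameter at most $1$. This proves the claim.

Let $\mathcal E_s=\sum_{j=1}^Jn_j\|I^j\|^2=\sum_k\|\beta_k-\beta_{k-1}\|^2$. The point $\phi[b^0](y_s)$ is within $1/n$ of $F(\beta_0,\dots,\beta_{n-1})$, because the two averages differ in one term. By (14),

$$u_s(\phi[b^0])\le1/n+\sqrt{2\mathcal E_s}.$$

In one step, the squared changes of $\beta_1,\dots,\beta_n$ sum to at most

$$2\sum_{j=1}^Jn_j\big(\|I^{j-1}\|^2+2\|I^j\|^2+\|I^{j+1}\|^2\big)\le16\gamma^2+9\mathcal E_s.$$

By (14) again, $u_s(\phi[b^0])$ and the two movement terms within the phase total at most

$$C(\gamma+\sqrt{\mathcal E_s})\le C'\gamma+\frac{3\mathcal E_s}{4\gamma}.\tag{15}$$

On the other hand, one step changes $\frac12\sum_j\|b^j\|^2$ by

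$$\gamma\langle v_s,b^0\rangle-\mathcal E_s+\tfrac12\sum_j\|I^j-I^{j+1}\|^2\le\gamma\langle v_s,b^0\rangle+\gamma^2-\tfrac34\mathcal E_s.$$

At the end of the phase $\sum_jb^j=\gamma V_\tau$, so $\frac12\sum_j\|b^j\|^2\ge\gamma\eta\|V_\tau\|^2$. Hence

$$\sum_su_s(\phi[0])+\eta\|V_\tau\|^2\le\sum_s\Big(u_s(\phi[b^0])+\gamma-\frac{3\mathcal E_s}{4\gamma}\Big).$$

With (15), this bounds the increase of $\Psi$ plus both movement terms by a constant per phase. The jump between phases adds at most $2$. Therefore

$$\operatorname{Cost}(\psi)\le C\big(S/n+1+nJH\big).$$

Take the least $J\ge1$ with $n^2\ge S/(H\log(e+S/H))$ and apply (1). If this ratio is below $1$, use the bound $3S$. ∎

**Corollary 3.2.** *If $\mathcal K$ is a Euclidean ball, then $R_T(\psi)\le CD\sqrt{G\Lambda\,dT}\,\log(eT)$ is attainable simultaneously for all affine self-maps $\psi$.*

**Proof.** By the S-lemma and a Schur complement, $x\mapsto Ax+b$ preserves the unit ball if and only if, for some $\lambda$,

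$$\begin{pmatrix}1-\lambda&0&b^\top\\0&\lambda I&A^\top\\b&A&I\end{pmatrix}\succeq0.$$

These triples $(A,b,\lambda)$ form a convex body, on which $-\log\det$ is a barrier with $\nu=2d+1$. ∎

## 4 Lower bounds

We take $G=\sqrt mL$, so that $\sqrt{G\Lambda}=Lm$, and $m\ge3$. Players are deterministic.

Both bounds use the following embedding. Consider a game whose loss $\lambda_s(y_{s-1},y_s)$ is convex on the diagonal and $3$-Lipschitz for the maximum of the two norms. Divide time into blocks of length $h=\lfloor m/3\rfloor$, and let $y_s$ be the average decision in block $s$. Use zero losses in the first five blocks. Afterwards, throughout block $s+1$, use

$$f_t=\tfrac13L\sqrt h\,\lambda_s(y_{s-1},y_s).$$

These losses have memory $m$ and satisfy Assumptions 2 and 3. Affine maps commute with averaging. So a regret of $R$ in the game with $S=\lfloor T/h\rfloor-5$ steps becomes a regret of $Lh^{3/2}R/3$.

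**Theorem 4.1.** *For each $N\ge3$ there are a Euclidean decision set and at most $N$ affine self-maps such that, when $T/m$ is large enough in terms of $N$, every player can be forced to have*

$$\max_\psi R_T(\psi)\ge cLDm\sqrt{T\log N}.$$

**Proof.** Let $k$ be maximal with $2^k+k\le N$, and let $\mathcal K=\Delta_k\times[-1,1]$, where $\Delta_k$ is the probability simplex. Use the maps $(q,z)\mapsto(e_j,z)$ for $j\le k$, and $(q,z)\mapsto(q,\langle a,q\rangle)$ for $a\in\{\pm1\}^k$. Suppose the player guarantees regret $R\ge0$ in the game. We may assume that $k$ divides $S$, and we split the game into $k$ equal epochs.

Define $q^i\in\Delta_k$ by $q_j^i\propto2^{-j}\mathbf 1\{j\ge i\}$, so that $q_i^i\ge1/2$. In step $s$ of epoch $i$, let $r_s=q_s-q^i$, where $(q_s,z_s)$ is the player's point. Use the loss $\langle r_s/\|r_s\|,q\rangle+\sigma_sz$, with independent fair signs $\sigma_s$ and $0/0=0$.

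The regret against the $j$-th map of the first kind over the first $j$ epochs is at most $R$, since later losses could be zero. Weighting these inequalities by $2^{-j}$ and summing gives $2^{-k}\sum_s\|r_s\|\le R$. Hence $\mathbb E\|\sum_s\sigma_sr_s\|^2\le2^{k+1}R$.

Choose $a_j$ opposite in sign to the sum of the $\sigma_s$ in epoch $j$. By Khintchine's inequality, the expected regret against this map is at least $\sqrt{kS/8}-\sqrt{k2^{k+1}R}$. For large $S$ this forces $R\ge\sqrt{kS}/4$. ∎

The next bound matches Theorem 3.1 for finite families. It shows that no argument valid in all norms can prove Theorem 2.1.

**Theorem 4.2.** *Let $N\ge2$ and $T\ge Cm\log N$. There are a finite-dimensional normed space, a decision set and at most $N$ nonexpansive affine self-maps such that every player can be forced to have*

$$\max_\psi R_T(\psi)\ge cLDm\sqrt{T\log N\,\log\frac T{m\log N}}.$$

**Proof.** A *register* is the simplex of distributions on $\{\pm1\}^n$, with the $\ell_1$ norm. Let $\psi_\pm$ push a distribution forward by prepending $\pm1$ and deleting the last letter. Put $P_b=\frac{1+b}2\psi_++\frac{1-b}2\psi_-$.

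Let $\mathcal K$ be a product of $k=\lfloor\log_2N\rfloor$ registers, with the maximum of their norms. For $a\in\{\pm1\}^k$, the map $\psi_a$ applies $\psi_{a_i}$ to register $i$. We use $k$ epochs of $E=\lfloor S/k\rfloor$ steps, and the losses in epoch $i$ depend only on register $i$. Set $\delta=1/(4\sqrt E)$, and take $n=3^J$ maximal with $n^3\delta\le1/800$. Then $J\ge c\log E$.

Fix an epoch and divide it into windows of $n$ steps. A bias $b_s$ starts at zero. A window is *live* if $|b_s|\le1/2$ at its start. In live windows the bias changes by an independent fair $\pm\delta$ after each step. Elsewhere it is frozen and the losses are zero. Thus $b_s$ is a martingale with $|b_s|\le3/4$ and $\mathbb Eb_s^2\le1/16$. Each window is live with probability at least $3/4$.

Write $y_s$ for the player's point in the current register, and put $r_s=\|y_s-P_{b_s}y_s\|_1$ and $d_s=\|y_s-y_{s-1}\|_1$. In a live window use

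$$\lambda_s(y,y')=\langle\operatorname{sign}(y_s-P_{b_s}y_s),y'\rangle+\big(d_s/2-\|y-y_{s-1}\|_1-\|y'-y_s\|_1\big)_+.$$

The second term vanishes on the diagonal, and its maximum $d_s/2\le1$ is attained at the player's pair. Since $\|\psi_+y_s-\psi_-y_s\|_1=2$, it vanishes for at least one of the two comparators.

At the end of the epoch, draw $a_i\in\{\pm1\}$ with mean equal to the final bias. Its conditional mean at step $s$ is $b_s$, and each sign has conditional probability at least $1/8$. The expected regret of the step is therefore at least $r_s+d_s/16$. By Lemma 4.3, the epoch contributes at least $cE\delta\sqrt J\ge c'\sqrt{E\log E}$. Sum over the epochs and apply the embedding. ∎

**Lemma 4.3.** *Number the steps of a live window $0,\dots,n-1$. Conditionally on the past,*

$$\mathbb E\Big[2\sum_{t=0}^{n-1}r_t+\sum_{t=1}^{n-1}d_t\Big]\ge\frac{n\delta\sqrt J}{800}.$$

**Proof.** Write $b=b_0$ and $b_t-b_{t-1}=\delta\sigma_t$. Draw auxiliary independent signs $w_1,\dots,w_n$ of mean $b$, and put $\xi_j=w_j/(1+bw_j)$. Then $\mathbb E\xi_j=0$ and $\mathbb E|\xi_j|=1$. Since $|b|\le1/2$, we also have $\mathbb E\xi_j^4\le3(\mathbb E\xi_j^2)^2$.

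Let $Q(t,j)$ be the probability under $y_t$ of the prefix $(w_j,\dots,w_1)$, divided by $\prod_{i\le j}\frac{1+bw_i}2$. The corresponding ratio for $P_{b_t}y_t$ is $(1+(b_t-b)\xi_j)Q(t,j-1)$. Taking marginals contracts $\ell_1$ distance, so

$$\mathbb E_w\big|Q(t,j)-(1+(b_t-b)\xi_j)Q(t,j-1)\big|\le r_t.$$

As $Q(t,0)=1$, $\mathbb E_wQ=1$ and $|b_t-b|\le n\delta$, this implies $\mathbb E_w|Q(t,j)-1|\le n(r_t+n\delta)$. Define

$$A(t,j)=Q(t,j)-Q(t,j-1)-(b_t-b)\xi_j,\qquad B(t,j)=Q(t,j)-Q(t-1,j).$$

We obtain

$$\mathbb E_w|A(t,j)|\le r_t+n^2\delta(r_t+n\delta)\le2r_t+\delta/800,\qquad\mathbb E_w|B(t,j)|\le d_t.$$

Moreover,

$$\delta\sigma_t\xi_j=B(t,j)-B(t,j-1)-A(t,j)+A(t-1,j).$$

Multiply by the function $\chi$ of Lemma 4.4, sum by parts over $1\le t,j<n$, and take expectations. This gives

$$\frac{\delta n^2\sqrt J}{400}\le n\,\mathbb E\Big[2\sum r_t+\sum d_t\Big]+\frac{n^2\delta}{800},$$

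and the claim follows. ∎

**Lemma 4.4.** *There is a $1$-Lipschitz function $\chi$ on $[0,n]^2$, depending on $(\sigma,\xi)$ and vanishing on the boundary, with $\mathbb E\sum_{t,j}\chi(t,j)\sigma_t\xi_j\ge n^2\sqrt J/400$.*

**Proof.** For $0\le i\le J$, let $\mathcal T_i$ be the triangulation obtained by cutting the squares of side $3^{J-i}$ along parallel diagonals. Fix $i\ge1$ and put $l=3^{J-i}$. Each of the $2n^2/(9l^2)$ triangles $\Delta\in\mathcal T_{i-1}$ has exactly one vertex of $\mathcal T_i$ in its interior. Let $h_\Delta$ be piecewise linear on $\mathcal T_i$, equal to $l$ at that vertex and to zero at the others. It is supported in $\Delta$, and

$$\|\nabla h_\Delta\|\le\sqrt2,\qquad\int_\Delta\nabla h_\Delta=0,\qquad\sum_{t,j}h_\Delta(t,j)^2=\frac{l^4+l^2}2.$$

Put $X_\Delta=\sum_{t,j}h_\Delta(t,j)\sigma_t\xi_j$. At level $i$ these variables have a common $L^2$ norm $\varsigma\ge l^2/\sqrt2$. A linear form in either $\sigma$ or $\xi$ has fourth moment at most three times its squared variance. Conditioning on $\xi$ and using Minkowski's inequality gives $\mathbb EX_\Delta^4\le9\varsigma^4$. By Hölder's inequality, $\mathbb E|X_\Delta|\ge\varsigma/3$.

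Start from $\chi_0=0$. Call $\Delta\in\mathcal T_{i-1}$ *active* if $\|\nabla\chi_{i-1}\|^2\le72J$ on it, and set

$$\chi_i=\chi_{i-1}+\sum_{\Delta\text{ active}}\operatorname{sign}(X_\Delta)h_\Delta.$$

Then $\chi_J$ is $10\sqrt J$-Lipschitz. The gradients added at different levels are orthogonal, so the spatial average of $\|\nabla\chi_i\|^2$ is at most $2J$. Hence at most a $1/36$ fraction of the triangles at any level is inactive.

For a uniformly chosen triangle, Cauchy–Schwarz now gives $\mathbb E[|X_\Delta|\mathbf 1\{\text{active}\}]\ge\varsigma/3-\varsigma/6$. Each level therefore contributes at least $n^2/40$ to $\mathbb E\sum\chi_J\sigma_t\xi_j$. Take $\chi=\chi_J/(10\sqrt J)$. ∎

## 5 Conclusion

The assumptions of Anava, Hazan and Mannor support $O(\sqrt T)$ regret against affine transformations of the player's own history. For $N$ maps and large $T$, the worst-case minimax rate is $\Theta(LDm\sqrt{T\log N})$ in Euclidean space. Over general norms it is larger by a factor of order $\sqrt{\log T}$.

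Two questions are left open. We do not know whether the dimension-free guarantee against all fixed decisions can be kept when the maps are allowed to expand distances. We also do not know the optimal dependence on $d$ for the family of all affine self-maps of a general Euclidean convex body.
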